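# Actuator Security Index for Structured Systems with Moving Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The security index of an actuator counts the components that an attacker must control to use that actuator without affecting the measurements. Its generic and robust versions were designed to tolerate parameter variations, yet both freeze the parameters during the attack. We determine the index of a noise-free discrete-time linear network in which some edge weights move during the attack and the attacker has only a finite preview of them. We assume that the constant weights are generic, the moving weights have joint densities, and the signal sent to the target actuator is fixed in advance. First, we give an exact graph-theoretic test, polynomial for each set of compromised components, together with a zero–one law for detection. Second, for a common preview $\tau\ge0$, we show that moving the edges that leave states within distance $\tau+1$ of the actuators is as effective as moving all edges, and we express the resulting index through vertex separators. With dedicated actuators and $\tau=0$ it is the robust index. With $N$ states and $\tau\ge N-1$ it is the generic index.

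## I. Introduction

An attacker who knows the model of a control system can coordinate several actuators and sensors so that their effects cancel at the output. Such attacks are called perfectly undetectable, and their existence is governed by the graph of the system [4], [5]. Security indices [3] measure the resources that attacks require. This paper studies how those resources depend on the attacker's ability to predict the plant.

For a given plant, the index $\delta(i)$ of [2] is the least number of components in a perfectly undetectable attack that uses actuator $i$. Since it is sensitive to the plant parameters, two structural indices have been proposed. The robust index $\delta_r(i)$ of [2] is a minimum cut. It bounds $\delta(i)$ from above in every admissible realization, and [2] relates it to attackers with limited knowledge of a constant plant. The generic index $\delta_s(i)$ of Gracy, Milošević and Sandberg [1] is the value of $\delta(i)$ in almost every realization, and is characterized by linkings.

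Both indices treat the plant as time-invariant during the attack; see [2, Remark 1]. Which of them is correct if the parameters vary while the attack is under way? Moving target defenses create such variations on purpose. Work on these defenses gives designs and detection guarantees for switched and augmented plants [6], consensus networks [7], and static power grid models [8]. To our knowledge, it does not determine the security index.

The answer depends on how far ahead the attacker knows the weights. We consider generic constant weights, moving weights with joint densities, and a signal on actuator $i$ that is fixed in advance. Our contributions are threefold.

1. Each moving edge is either irrelevant or acts as a protected sensor at its tail. A set of components that passes the resulting linking test can hide every signal that starts at time $N$ or later. A set that fails is almost surely exposed within $N$ steps (Theorem 1).
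2. For a common preview $\tau\ge0$, and when the edges near the actuators move, the index is one plus the least size of a suitable separator of "depth" at most $\tau+1$ (Theorem 2). It equals $\delta_r(i)$ at $\tau=0$ for dedicated actuators, and $\delta_s(i)$ for $\tau\ge N-1$ (Corollary 1).
3. When all edges move, the index can be any nonincreasing function of $\tau$ with values in $\{2,3,\dots,+\infty\}$ (Theorem 3).

Several tools are borrowed. Shortest linkings were used for disturbance decoupling with constant weights in [9], [10], and Lemma 2 extends that criterion to moving weights. Its proof uses the cut construction of Ford and Fulkerson [11] in a time-expanded graph; such graphs appear in structural control in [12]. Proposition 1 adapts the controlled invariant subspace algorithm [13]. Our iteration on vertex sets resembles those of [14], [15], which give sufficient conditions for decoupling in constant networks.

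Section II states the problem and Section III develops the tools. Section IV contains the main results, and Section V concludes.

### Notations

We write $a^{(j)}$ for entry $j$ of a vector $a$, and $a_H$ for the entries indexed by $H$. The minimum of the empty set is $+\infty$. "Almost surely" is abbreviated a.s.

## II. Problem Formulation

### A. Plant Model

The operator knows the system matrices and compares the measurements with their attack-free values. By linearity, the deviations caused by an attack $a$ satisfy

$$
\begin{aligned}
x(k+1)&=W(k)x(k)+B_a(k)a(k),\qquad x(0)=0,\\
y(k)&=C(k)x(k)+D_a(k)a(k),
\end{aligned}\tag{1}
$$

where $x(k)\in\mathbb R^N$. The entries of $a$ are indexed by the set $\mathcal I$ of actuators and unprotected sensors.

### B. Structured System and Graphical Representation

The matrices have fixed zero patterns. These define a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\mathcal I\cup X\cup Y$, where $X$ and $Y$ are the state and output vertices. An actuator vertex has edges only to states. A sensor attack vertex has a single edge, to its own output. No edge enters $\mathcal I$ or leaves $Y$. The actuators are *dedicated* if each acts on one state and these states are distinct.

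The matrix entry of edge $e$ at time $k$ is its *weight* $\theta_e(k)$. The edges in a set $\mathcal M\subseteq\mathcal E$ are *moving*, and their weights are random. Every other edge has a constant weight $c_e$. We fix an actuator $i$ and assume the following throughout.

**Assumption 1.**

(i) The constant weights are algebraically independent over $\mathbb Q$.

(ii) Every finite collection of the weights $\theta_e(k)$, $e\in\mathcal M$, $k\ge0$, has a joint density.

(iii) There is a path from $i$ to $Y$.

Item (i) excludes a set of Lebesgue measure zero. Item (ii) covers independent draws as well as strongly correlated drifts, such as random walks with arbitrarily small Gaussian steps.

### C. Attacker Model

The attacker knows the graph, the constant weights and the law of the moving weights. Each moving edge has a *preview* $\tau_e\in\{-1,0,1,\dots\}$. At time $k$, the attacker's information is the $\sigma$-field $\mathcal F_k$ generated by

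$$\theta_e(t),\qquad e\in\mathcal M,\quad t\le k+\tau_e,$$

and by private randomness independent of the weights. Thus $\tau_e=0$ means that the current weight is known, and $\tau_e=-1$ that a weight is learned just after it has acted.

A *payload* is a nonzero deterministic real sequence $r$. Given a set of *helpers* $H\subseteq\mathcal I\setminus\{i\}$, a *strategy* sets $a^{(i)}=r$, chooses an $\mathcal F_k$-measurable $a_H(k)$ for each $k$, and sets the other entries to zero. Nonlinear state feedback is allowed, since $x(k)$ is $\mathcal F_k$-measurable. We say that $H$ *hides* $r$ if some strategy gives $y\equiv0$ a.s.

**Definition 1.** The security index with preview $\tau=(\tau_e)_{e\in\mathcal M}$ is

$$\delta_\tau(i)=1+\min\{|H| : H\text{ hides some payload}\}.$$

Fixing $r$ in advance expresses that actuator $i$ is the target of the attack. For $\mathcal M=\emptyset$ this is no restriction, and Definition 1 gives $\delta_s(i)$.

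### D. Problem Statement

We answer two questions.

(i) Is $\delta_\tau(i)$ determined by $\mathcal G$, $\mathcal M$ and $\tau$, and how can it be computed?

(ii) How does it compare with $\delta_r(i)$ and $\delta_s(i)$, and which edges need to move?

## III. Preliminaries

### A. Weights as Indeterminates

Extend the moving weights to negative times by independent standard normal variables, and extend $\mathcal F_k$ accordingly. For $k\ge0$ this only adds private randomness. All signals in (1) are zero at negative times.

Let $\mathbb K$ be the field of rational functions over $\mathbb Q$ in the constant weights and the moving weights $\theta_e(k)$, $k\in\mathbb Z$. Let $\mathbb K_k$ be the subfield generated by the weights known at time $k$. The field $\mathbb K$ is countable. By Assumption 1, a.s. all its elements can be evaluated at the actual weights, and nonzero elements have nonzero values.

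A *signal* is a sequence in $\mathbb K$, indexed by $\mathbb Z$, that vanishes at all sufficiently negative times. The *response* to signals $d_v$ injected at the vertices is the family of signals defined by

$$\xi_v(k+1)=d_v(k+1)+\sum_{e=(w,v)\in\mathcal E}\theta_e(k)\,\xi_w(k).\tag{2}$$

With injections only at $\mathcal I$, this is (1) with $\xi_{\mathcal I}=a$, $\xi_X=x$ and $\xi_Y(k+1)=y(k)$.

Let $\sigma$ be the automorphism of $\mathbb K$ that sends each $\theta_e(k)$ to $\theta_e(k+1)$. It maps $\mathbb K_k$ onto $\mathbb K_{k+1}$. For $t\in\mathbb Z$, the family $\sigma^t\xi(k-t)$ is the response to $\sigma^td(k-t)$. We call this the *shift by $t$*.

### B. Graph Vocabulary

The length $|P|$ of a path $P$ is its number of edges. A single vertex is a path of length zero. A *linking* from $J$ to $S$ is a possibly empty set of vertex-disjoint paths from $J$ to $S$. Its *size* is the number of paths, and its *length* is their total length. It is *maximum* if its size is largest possible, and it *saturates* the vertices on its paths.

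**Lemma 1.** Let $J,S\subseteq\mathcal V$, and let $n$ and $s_j$, $j\in J$, be integers. The map from the injections $d_j(k)$, $j\in J$, $s_j\le k\le n$, to the responses $\xi_v(k)$, $v\in S$, $k\le n$, has rank

$$R=\max_L\sum_{P\in L}(n+1-s_P-|P|)$$

over $\mathbb K$. Here $L$ ranges over the linkings from $J$ to $S$, and $s_P=s_j$ if $P$ starts at $j$.

*Proof:* Give the edges of an optimal linking weight $1$ at all times, and all other edges weight $0$. The matrix then contains an identity submatrix of order $R$. Specializing a polynomial matrix cannot increase its rank, so the rank is at least $R$.

Computing $R$ is a minimum-cost flow problem with unit vertex capacities and integer costs. Its dual has an integral optimum. Hence there are integers $z_v\ge0$ with $\sum_vz_v=R$ and

$$s_P+|P|+\sum_{v\in P}z_v\ge n+1$$

for every path $P$ from $J$ to $S$. Let $\pi(v)$ be the minimum of $s_P+|P|+\sum_{w\in P\setminus\{v\}}z_w$ over the paths from $J$ to $v$. Then:

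- $\pi(j)\le s_j$ for $j\in J$;
- $\pi(v)\le\pi(w)+z_w+1$ for $(w,v)\in\mathcal E$;
- $\pi(v)+z_v\ge n+1$ for $v\in S$.

Consider the time-expanded graph, with edges $(w,k)\to(v,k+1)$ for $(w,v)\in\mathcal E$. Put

$$\Sigma=\{(v,k):\pi(v)\le k<\pi(v)+z_v\}.$$

Suppose that a path starts at $(j,k)$ with $k\ge s_j$ and avoids $\Sigma$. By induction, each of its vertices $(v,t)$ satisfies $t\ge\pi(v)+z_v$. It therefore cannot reach $S$ by time $n$.

Each matrix entry is a sum of path weights in this graph. Splitting the paths at their first vertex in $\Sigma$ factors the matrix through $\mathbb K^\Sigma$. Thus the rank is at most $|\Sigma|\le R$. $\square$

**Definition 2.** Fix a helper set $H$ and a set $S\subseteq\mathcal V$. Let $\rho$ and $\mu$ be the size and length of a shortest maximum linking from $H$ to $S$. The *lead* of $v\notin H$ is $\lambda_S(v)=+\infty$ if there is a linking of size $\rho+1$ from $H\cup\{v\}$ to $S$. Otherwise,

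$$\lambda_S(v)=\mu-\mu(v)\in\mathbb Z\cup\{-\infty\},$$

where $\mu(v)$ is the least length of a linking of size $\rho$ from $H\cup\{v\}$ to $S$ in which a path starts at $v$.

The lead is the head start that the helpers need against a disturbance at $v$. To make this precise, call a signal injected at $v$ *masked on $S$* if additional injections at $H$, zero for $k<0$, make the response vanish on $S$. These injections may depend on all the weights.

**Lemma 2.** For $v\notin H$ and $s\in\mathbb Z$, the following are equivalent:

(a) $\lambda_S(v)\le s$;

(b) some signal at $v$ whose first nonzero sample is at time $s$ is masked on $S$;

(c) every signal at $v$ that vanishes before time $s$ is masked on $S$.

In particular, $S\subseteq S'$ implies $\lambda_S(v)\le\lambda_{S'}(v)$.

*Proof:* Let $R_n$ be the rank in Lemma 1 for $J=H$ and $s_j=0$. Let $R_n'$ be the rank after adding $v$ with $s_v=s$. For large $n$, we have $R_n=\rho(n+1)-\mu$. If $\lambda_S(v)=+\infty$, then $R_n'>R_n$ for large $n$. Otherwise, for large $n$,

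$$R_n'=\rho(n+1)-\min\{\mu,\ s+\mu(v)\}.$$

Thus (a) holds if and only if $R'_n=R_n$ for all large $n$.

Suppose that these ranks agree, and take a signal as in (c). Masking it is a system of linear equations, each involving finitely many unknowns, and every finite subsystem is solvable. Such a system over a field is unsolvable only if a finite combination of its equations reads $0=1$. Hence (c) holds. Clearly (c) implies (b).

If (b) holds, the shifts of that signal by $0,1,2,\dots$ are masked too. Truncated at time $n$, they span all signals supported on $[s,n]$. Hence $R'_n=R_n$. $\square$

## IV. Main Result

We first reduce the problem to algebra, then derive necessary and sufficient conditions on the graph. A *formal attack* on $H$ is a response $\xi$ to injections at $H\cup\{i\}$, zero for $k<0$, such that:

- $\xi_i$ is the unit impulse at time $N$;
- $\xi_h(k)\in\mathbb K_k$ for all $h\in H$ and all $k$;
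- $\xi_Y=0$.

**Proposition 1.** Suppose that there is no formal attack on $H$. Let $r$ be a payload whose first nonzero sample is at time $k_0$. Then, under every strategy, a.s. $y(k)\ne0$ for some $k\le k_0+N$.

*Proof:* We construct $\mathbb K_k$-spaces $\mathcal R_n(k)$ of linear forms in the variables $x(k),r(k),\dots,r(k+n-1)$, starting from $\mathcal R_0(k)=0$.

Let $\mathcal A_n(k)$ be the $\mathbb K_{k+1}$-span of $\mathcal R_n(k+1)$ and the entries of $y(k)$, rewritten by (1) as forms in $x(k)$, $a_H(k)$ and $r$. The coefficients lie in $\mathbb K_{k+1}$ because $\tau_e\ge-1$.

Write $\mathbb K_{k+1}=\mathbb K_k(\psi)$, where $\psi$ lists the weights revealed at time $k+1$. Expand each $f\in\mathcal A_n(k)$ that is polynomial in $\psi$ as $f=\sum_\alpha\psi^\alpha f_\alpha$. Let $\mathcal B_n(k)$ be the $\mathbb K_k$-span of all the forms $f_\alpha$. Finally, let $\mathcal R_{n+1}(k)$ consist of the forms in $\mathcal B_n(k)$ that do not involve $a_H(k)$.

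Each step preserves inclusions, so $\mathcal R_n(k)\subseteq\mathcal R_{n+1}(k)$. Shifting identifies the spaces for different $k$.

We claim that, under any strategy, the forms in $\mathcal R_n(k)$ vanish a.s. on the event $y(k)=\dots=y(k+n-1)=0$. Suppose this holds for $n$. On the corresponding event for $n+1$, every $f\in\mathcal A_n(k)$ then vanishes a.s. The values of the $f_\alpha$ are $\mathcal F_k$-measurable, and $\psi$ has a conditional density given $\mathcal F_k$. Hence, a.s., $f$ vanishes only if all the $f_\alpha$ do. This proves the claim by induction.

**Case a:** $\mathcal R_{N+1}(k)$ contains a nonzero form that does not involve $x(k)$. Write it as $\sum_{t=0}^mg_t\,r(k+t)$ with $g_m\ne0$, and shift so that $k=k_0-m$. Its value is $g_mr(k_0)$, which is a.s. nonzero. By the claim, $y$ is a.s. nonzero somewhere in $[k,k+N]$, as required.

**Case b:** There is no such form. Then $\dim\mathcal R_{N+1}(k)\le N$, so for some $n\le N$ we have $\mathcal R_n(k)=\mathcal R_{n+1}(k)$ for all $k$. Take the unit impulse at time $N$ as payload. All forms in $\mathcal R_n(0)$ then vanish at $x(0)=0$.

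Suppose that all forms in $\mathcal R_n(k)$ vanish at $x(k)\in\mathbb K_k^N$. The equations $f=0$, $f\in\mathcal B_n(k)$, in the unknown $a_H(k)$ are consistent, since every combination that eliminates $a_H(k)$ lies in $\mathcal R_{n+1}(k)$. Choose a solution over $\mathbb K_k$. Then all forms in $\mathcal A_n(k)$ vanish. Thus $y(k)=0$, and all forms in $\mathcal R_n(k+1)$ vanish at $x(k+1)\in\mathbb K_{k+1}^N$. Induction yields a formal attack, contrary to the hypothesis. $\square$

**Proposition 2.** Let $\xi$ be a formal attack on $H$ that vanishes identically on $S$. Then $\lambda_S(i)<+\infty$. Moreover, every edge $e=(w,v)$ with $\xi_w\not\equiv0$ satisfies $\lambda_S(v)<+\infty$, and $\lambda_S(v)\le\tau_e+1$ if $e$ is moving.

*Proof:* The first statement follows from Lemma 2(b).

Suppose that $e$ is moving, and choose $k$ with $\xi_w(k)\ne0$. Apply $\partial=\partial/\partial\theta_e(k)$ to (2). The family $\partial\xi$ vanishes on $S$. It is the response to an impulse of size $\xi_w(k)$ at $v$ at time $k+1$, together with the injections $\partial\xi_h$, $h\in H$. Since $\xi_h(t)\in\mathbb K_t$, we have $\partial\xi_h(t)=0$ for $t<k-\tau_e$. After a shift by $\tau_e-k$, Lemma 2 gives $\lambda_S(v)\le\tau_e+1$.

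If $e$ is constant, apply $\partial/\partial c_e$ instead. This shows that the nonzero signal $k\mapsto\xi_w(k-1)$ at $v$ is masked on $S$, and Lemma 2 applies again. $\square$

**Definition 3.** A set $S\supseteq Y$ is *closed* for $H$ if $\lambda_S(v)\le\tau_e+1$ for every moving edge $e=(w,v)$ with $w\notin S$.

Starting from $S_0=Y$, the iteration

$$S_{n+1}=S_n\cup\{w:\ \lambda_{S_n}(v)>\tau_e+1\text{ for some }e=(w,v)\in\mathcal M\}\tag{3}$$

reaches a closed set $S^*(H)$ in at most $|\mathcal V|$ rounds. Leads are monotone in $S$, so by induction $S^*(H)$ is contained in every closed set.

**Proposition 3.** If $S$ is closed for $H$ and $\lambda_S(i)<+\infty$, then $H$ hides some payload.

*Proof:* The attacker guesses the unknown weights and repairs its plan whenever a true weight is revealed.

Let the guesses $\hat\theta_e(t)$ be private independent standard normal variables, and adjoin them as indeterminates. Let $\theta^{[k]}$ consist of the true weights known at time $k$ and the guesses for all other weights. Substituting $\theta^{[k]}$ for $\theta$ embeds $\mathbb K$ in $\mathbb K_k(\hat\theta)$. Hence Lemma 2 and its shifts supply masking signals for the weights $\theta^{[k]}$, with entries in $\mathbb K_k(\hat\theta)$.

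Take as payload a unit impulse at a time $s\ge\max\{0,\lambda_S(i)\}$. We construct plans $\xi^{[k]}$, $k\ge0$, over $\mathbb K_k(\hat\theta)$. Each plan vanishes on $S$ and is the response, under $\theta^{[k]}$, to the payload and to helper signals that are zero at negative times. Lemma 2 provides $\xi^{[0]}$.

Under $\theta^{[k]}$, the old plan $\xi^{[k-1]}$ is the response to its old injections plus one impulse for each moving edge $e=(w,v)$. With $t=k+\tau_e$, this impulse enters $v$ at time $t+1$ and has size

$$\big(\hat\theta_e(t)-\theta_e(t)\big)\,\xi_w^{[k-1]}(t).$$

If $w\in S$, the size is zero. Otherwise $\lambda_S(v)\le\tau_e+1$. By Lemma 2 shifted by $k$, the impulse is then masked on $S$ by helper signals that vanish before time $k$. Subtracting these masked responses from $\xi^{[k-1]}$ gives $\xi^{[k]}$. The helper signals before time $k$ are unchanged.

The attacker plays $a_H(k)=\xi_H^{[k]}(k)$, which is $\mathcal F_k$-measurable. Up to time $k$, the actual weights and inputs agree with those of plan $k+1$. Therefore $y(k)=\xi_Y^{[k+1]}(k+1)=0$ a.s. $\square$

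Together, the three propositions answer question (i).

**Theorem 1 (Graph-theoretic condition and zero–one law).** Under Assumption 1, let $H\subseteq\mathcal I\setminus\{i\}$.

(i) If some maximum linking from $H\cup\{i\}$ to $S^*(H)$ does not saturate $i$, then $H$ hides every payload that vanishes before time $N$.

(ii) Otherwise, for every payload and every strategy, a.s. $y(k)\ne0$ for some $k\le k_0+N$, where $k_0$ is the first time at which the payload is nonzero.

In particular, $\delta_\tau(i)$ depends only on $\mathcal G$, $\mathcal M$ and $\tau$.

*Proof:* The condition in (i) says that $\lambda_{S^*(H)}(i)<+\infty$. If it holds, Proposition 3 gives a hidden payload, so by Proposition 1 there is a formal attack $\xi$. For $r$ vanishing before time $N$, set

$$a_H(k)=\sum_{t=0}^kr(N+t)\,\sigma^t\xi_H(k-t).$$

This is $\mathcal F_k$-measurable, and it hides $r$ by superposition.

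Conversely, suppose that a formal attack exists. By Proposition 2, the vertices at which it vanishes identically form a closed set, which therefore contains $S^*(H)$. Proposition 2 then gives $\lambda_{S^*(H)}(i)<+\infty$. So in case (ii) there is no formal attack, and Proposition 1 applies. $\square$

**Remark 1.** The test is that of [1, Theorem 2] with $Y$ replaced by $S^*(H)$. The added vertices behave as protected sensors, although nothing measures them. By item (ii), the index would be unchanged if the attacker only required a positive probability of remaining undetected.

We turn to question (ii). From now on, all moving edges have the same preview $\tau\ge0$.

**Definition 4.** A *barrier* of size $m$ is a pair $H\subseteq\mathcal I\setminus\{i\}$, $T\subseteq X\cup Y$ with $|H|=|T|=m$, such that every path from $H\cup\{i\}$ to $Y$ meets $T$, and there is a linking of size $m$ from $H$ to $T$. Its *depth* is $\mu_m-\mu_{m-1}$, where $\mu_j$ is the least length of a linking of size $j$ from $H$ to $T$.

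Assumption 1(iii) gives $m\ge1$. Deleting a path from a shortest linking of size $m$ shows that the depth is at least the length of that path.

**Lemma 3.** If $(H,T)$ is a barrier, and either its depth is at most $\tau+1$ or $\mathcal M=\emptyset$, then $H$ hides some payload.

*Proof:* Let $Z$ be the set of vertices reachable from $H\cup\{i\}$ by paths that avoid $T$. Put $S=\mathcal V\setminus Z$, which contains $T\cup Y$.

Let $v\in(Z\cup T)\setminus H$. Every path from $H\cup\{v\}$ to $S$ meets $T$, so there is no linking of size $m+1$ between these sets. Truncating paths at $T$ gives $\rho=m$, $\mu=\mu_m$ and $\mu(v)\ge\mu_{m-1}$. Thus $\lambda_S(v)$ is at most the depth.

This applies to $i$ and to the head of every edge with tail in $Z$. Hence $S$ is closed, and Proposition 3 applies. $\square$

Let $\mathcal E_\tau$ be the set of edges whose tail is a state that some actuator reaches by a path of length at most $\tau+1$.

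**Lemma 4.** If $H_1$ hides some payload, there is a barrier $(H,T)$ with $H\subseteq H_1$. If also $\mathcal E_\tau\subseteq\mathcal M$, the barrier can be chosen with depth at most $\tau+1$.

*Proof:* By Proposition 1 there is a formal attack $\xi$ on $H_1$. Discard the helpers whose signals are zero. Let $Z=\{v:\xi_v\not\equiv0\}$, and let $T$ be the set of vertices outside $Z$ that have an in-neighbor in $Z$. Every path from $Z$ to $Y$ meets $T$. We apply Proposition 2 with $S=T$, computing leads for $H_1$.

Let $L$ be a shortest maximum linking from $H_1$ to $T$. Its paths stay in $Z$ until their last vertices. If $L$ missed some $t\in T$, adding the path consisting of $t$ alone would give $\lambda_T(t)=+\infty$, contradicting Proposition 2. So $L$ has size $m=|T|$. With $H$ the set of its initial vertices, $(H,T)$ is a barrier, and $L$ has length $\mu_m$.

Now let $\mathcal E_\tau\subseteq\mathcal M$, and suppose that the depth is at least $\tau+2$. Among the shortest linkings of size $m-1$ from $H$ to $T$, choose $L'$ to share as many one-edge paths with $L$ as possible. Its paths meet $T$ only at their ends, so it misses some $t\in T$. Let $P$ be the path of $L$ that ends at $t$.

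Suppose that $P$ is a single edge $(h,t)$. If $L'$ misses $h$, adding $P$ gives $\mu_m\le\mu_{m-1}+1$, which is false. Otherwise, replacing the path of $L'$ from $h$ by $P$ contradicts the choice of $L'$. Hence $|P|\ge2$. So $P$ starts at an actuator and its interior vertices are states.

If $|P|\le\tau+2$, put $v=t$. Adding the path consisting of $t$ to $L'$ shows that $\lambda_T(v)\ge\mu_m-\mu_{m-1}\ge\tau+2$. If $|P|>\tau+2$, let $v$ be the vertex reached after $\tau+2$ edges of $P$. Deleting these edges from $L$ again shows that $\lambda_T(v)\ge\tau+2$.

In both cases, the edge of $P$ entering $v$ belongs to $\mathcal E_\tau$ and has its tail in $Z$. This contradicts Proposition 2. $\square$

**Theorem 2 (Separator formula).** Under Assumption 1, let all moving edges have preview $\tau\ge0$, and put

$$\beta_\tau(i)=1+\min\{|T|:(H,T)\text{ is a barrier of depth at most }\tau+1\}.$$

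Then:

(i) $\delta_s(i)$ is one plus the least size of a barrier;

(ii) $\delta_s(i)\le\delta_\tau(i)\le\beta_\tau(i)$ for every $\mathcal M$;

(iii) $\delta_\tau(i)=\beta_\tau(i)$ whenever $\mathcal E_\tau\subseteq\mathcal M$.

*Proof:* Lemmas 3 and 4 with $\mathcal M=\emptyset$ give (i). Item (i), the first part of Lemma 4, and Lemma 3 give (ii). The second part of Lemma 4 then gives (iii). $\square$

Thus moving the edges in $\mathcal E_\tau$ is as effective as moving every edge.

For dedicated actuators, the robust index $\delta_r(i)$ of [2] is one plus the least size of a set $H\subseteq\mathcal I\setminus\{i\}$ whose out-neighbors meet every path from $i$ to $Y$.

**Corollary 1.**

(i) If the actuators are dedicated and all edges leaving actuated states move, then $\delta_0(i)=\delta_r(i)$.

(ii) For every $\mathcal M$ and every $\tau\ge N-1$, $\delta_\tau(i)=\delta_s(i)$.

*Proof:* (i) A barrier has depth at most one exactly when single edges match $H$ to $T$. With dedicated actuators, $T$ is then the set of out-neighbors of $H$, and every path from $H$ to $Y$ meets $T$ automatically. Hence $\beta_0(i)=\delta_r(i)$.

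(ii) We may assume that a barrier exists. Among the barriers of least size $m$, choose one with least $\mu_m$. It suffices to show that its depth is at most $N$. Counting the heads of edges gives

$$\mu_m\le N+|T\cap Y|\le N+m,\qquad \mu_{m-1}\ge m-1.$$

If the depth exceeds $N$, all three inequalities are equalities. Then $T\subseteq Y$, and $m-1$ members of $H$ are sensor attack vertices. The remaining path of a shortest linking of size $m$ starts at an actuator and visits every state. Let $(w,t)$ be its last edge.

No other state has an edge to $t$, since the path could otherwise be shortened. No vertex of $H\cup\{i\}$ has one either. Replacing $t$ by $w$ therefore gives a barrier with smaller $\mu_m$, a contradiction. $\square$

**Remark 2.** Both thresholds are sharp. Let $i$ and one other actuator reach a single protected sensor by otherwise disjoint paths. There is just one barrier, and its depth is the length of the second path.

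- With lengths $2$ and $N\ge2$, and all edges moving, there are $N$ states and $\delta_{N-2}(i)=+\infty$, whereas $\delta_s(i)=2$.
- With both lengths equal to $\tau+2$, we have $\beta_\tau(i)=+\infty$. If all edges move except the last edge of each path, then $Y$ is closed and $\delta_\tau(i)=2$. So the distance $\tau+1$ in $\mathcal E_\tau$ cannot be reduced.

**Remark 3.** The preview needed can far exceed the memory of the plant. Take protected sensors $y_1,\dots,y_m$, further actuators $h_1,\dots,h_m$, and the moving edges

$$i\to x_0\to y_1,\qquad h_j\to x_j\to x_j'\to y_j\ \ (j\le m),\qquad x_j\to y_{j+1}\ \ (j<m).$$

Here $N=2m+1$ and $W(k+1)W(k)=0$. A barrier must contain $y_1$, linked from $h_1$. It must then contain $y_2$, linked from $h_2$, and so on. The only barrier has depth $3m-2(m-1)=m+2$. Hence $\delta_\tau(i)=+\infty$ for $\tau\le m$, although the plant forgets its state in two steps.

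By Theorem 2, the index with all edges moving is a nonincreasing function of $\tau$ and is at least $2$. There is no other constraint.

**Theorem 3.** For every sequence $\nu_0\ge\nu_1\ge\cdots$ in $\{2,3,\dots,+\infty\}$, there is a system with dedicated actuators and all edges moving such that $\delta_\tau(i)=\nu_\tau$ for all $\tau\ge0$.

*Proof:* If all terms are infinite, take $i\to x_0\to y$ with $y$ protected. Otherwise, let $\nu_p$ be the first finite term, and let the sequence be constant from index $q\ge p$.

Take layers of states $X_q,\dots,X_p$ with $|X_t|=\nu_t-1$, and put $X_{q+1}=\{x_0\}$. Include the edge $(i,x_0)$ and all edges from $X_{t+1}$ to $X_t$. Give each state of $X_p$ its own protected sensor. For $p\le t\le q$, give each state of $X_t$ its own actuator, joined to it by a path of length $t+1$ with new interior states.

The layer $X_t$ and its actuators form a barrier of depth $t+1$. Taking $t=\min\{\tau,q\}$ gives $\beta_\tau(i)\le\nu_\tau$ for $\tau\ge p$.

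Conversely, let $(H,T)$ be a barrier. No helper reaches $x_0$, so $x_0\notin T$. Since $T$ meets all paths from $i$ to $Y$, it contains a whole layer $X_t$ with $t>p$, or at least $\nu_p-1$ vertices of $X_p\cup Y$. In the latter case put $t=p$. Every path from a helper to these vertices has length at least $t+1$.

A depth of at most $\tau+1$ therefore forces $p\le t\le\tau$ and $1+|T|\ge\nu_t\ge\nu_\tau$. In particular, there is no such barrier for $\tau<p$. Theorem 2(iii) completes the proof. $\square$

### Calculating the security index with preview

Theorem 1 gives the following procedure for arbitrary $\mathcal M$ and previews $\tau_e$.

**Algorithm 1.**

*Input:* $\mathcal G$, $\mathcal M$, $(\tau_e)$, $i$. *Output:* $\delta_\tau(i)$.

- Step 1: Run through the sets $H\subseteq\mathcal I\setminus\{i\}$ in order of increasing size.
- Step 2: For each $H$, compute $S^*(H)$ by (3). If $\lambda_{S^*(H)}(i)<+\infty$, return $|H|+1$.
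- Step 3: If no set passes, return $+\infty$.

Each lead is obtained from minimum-cost flow computations, so Step 2 takes polynomial time for each $H$. The enumeration can take exponential time. However, a strategy may leave helpers idle, so the single test $H=\mathcal I\setminus\{i\}$ decides in polynomial time whether the index is finite.

As an example, let $i=u_1$ and $\tau=0$ in the graph

$$u_1\to x_1\to x_3,\quad u_2\to x_2\to x_3,\quad x_3\to x_5\to y,\quad u_3\to x_4\to x_5,$$

where $y$ is protected. If only $(x_2,x_3)$ moves, then $H=\{u_3\}$ passes. If only $(x_4,x_5)$ moves, then $H=\{u_2\}$ passes. In either case the index is $2$.

Now let both edges move, and take $H=\{u_2,u_3\}$. Initially $\lambda_Y(x_3)=1$ and $\lambda_Y(x_5)=2$, so the first round adds only $x_4$. This raises the lead of $x_3$ to $2$, and the second round adds $x_2$. The three actuators are linked to $\{y,x_2,x_4\}$, so $\delta_0(u_1)=+\infty$.

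## V. Conclusion

We characterized the actuator security index of noise-free networks with generic constant weights and moving weights that have joint densities, for a payload fixed in advance. When the actuators are dedicated and the edges near them move, the robust index is the exact cost for an attacker who knows the present weights. The generic index is the exact cost for one who sees $N-1$ steps ahead. Barrier depth determines the values in between.

The results do not cover weights that take finitely many values or stay constant between switches. They also do not bound the size of the trace left by an exposed attack, which matters in the presence of noise. Both questions are left for future work.
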